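# POLYHEDRAL PROJECTION WITH A RESTART BOUND THAT DEPENDS ONLY ON THE CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual active set strategy (DASS) of Hager and Zhang projects a point $y$ onto a nonempty polyhedron $\{x\ge 0: l\le Ax\le u\}$, $A\in\mathbb R^{m\times n}$, by alternating between the proximal gradient method SpaRSA and an asymptotically preferred algorithm (AP). They proved that AP eventually takes over and, for one of their two types of AP, that it is restarted finitely often. New switching rules are given under which the number of restarts, for either type, is bounded independently of $y$, $l$, $u$, the starting guess, and the AP. Nondegeneracy is not assumed. If each SpaRSA phase runs to its tolerance, there are at most $4m+6n+k_0$ restarts, where $k_0$ depends only on $A$. For an integer matrix with subdeterminants bounded by $\Delta$, $k_0=O(\log((m+n)\Delta))$. The length of these phases still depends on the data. If their length is capped instead, the total number of SpaRSA steps has a bound that is independent of $y$, $l$, $u$, and the starting guess, but exponential in $m+n$. Examples show that the original rules admit no bound in terms of $A$ and, for the second type of AP, can restart forever.

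**Key words.** polyhedral projection, dual active set strategy, SpaRSA, degeneracy, restart complexity

**AMS subject classifications.** 90C20, 90C25, 90C60, 65Y20

## 1. Introduction

We study a two-phase dual method for the projection problem

$$\min\left\{\tfrac12\|y-x\|^2: x\in\Omega\right\},\qquad \Omega=\{x\in\mathbb R^n: l\le Ax\le u,\ x\ge0\}.\tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ is nonzero, the bounds $l\le u$ are finite, and $\Omega\neq\emptyset$. The solution is denoted $x^*$. Attaching a multiplier $\lambda$ to the rows of $A$ gives the concave dual function

$$L(\lambda)=\tfrac12\|y\|^2-\tfrac12\|x(\lambda)\|^2+l^{\mathsf T}\lambda^+-u^{\mathsf T}\lambda^-,\qquad x(\lambda)=(y+A^{\mathsf T}\lambda)^+.\tag{1.2}$$

Its maximum $L^*$ equals the minimum in (1.1), and $x(\lambda)=x^*$ on the nonempty set $\Lambda^*$ of maximizers.

Hager and Zhang [12] maximize $L$ with two algorithms. SpaRSA [20] decides which multipliers should vanish. An asymptotically preferred algorithm (AP) then works on the other multipliers, and is interrupted when its gradient is small relative to the full subgradient. Their Theorem 6.6 says that, even for degenerate problems, DASS either reaches $\Lambda^*$ or eventually executes only AP. If AP works with $L$ itself, the restarts also cease. The theorem gives no count, and it allows infinitely many restarts when AP works with a relaxation of $L$, as the dual active set algorithm (DASA) does. The count is of interest because a restart can change many active constraints at once, and so invalidate a factorization or a set of conjugate directions.

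We keep SpaRSA and the hypotheses on AP, and change the switching rules. A single tolerance governs both phases, and it is reduced according to the distance that the iterates have traveled. Theorem 4.6 gives two bounds, each valid for all $y$, $l$, $u$, all starting guesses, and both types of AP.

1. When the SpaRSA phases run to their tolerance, there are at most $4m+6n+k_0$ restarts.
2. When each SpaRSA phase is limited to $P$ steps, there are at most $P(2\cdot3^m2^n+k_0+1)$ SpaRSA steps altogether.

With the default parameters, $k_0$ depends only on $A$, and it is $O(\log((m+n)\Delta))$ for an integer matrix with largest absolute subdeterminant $\Delta$. Thus the first bound is $O(m+n)$ for totally unimodular matrices. Some change in the rules is necessary. With suitably chosen admissible APs, the original DASS makes arbitrarily many restarts for the $2\times2$ identity matrix, exponentially many on a family of integer matrices, and infinitely many when AP uses a relaxation.

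The closest earlier results concern other two-phase methods. The methods of [10, 11] eventually execute only their second phase under nondegeneracy or strong second-order conditions. Finite termination with inexact face solves, for quadratics with bounds or an $\ell_1$ term, is established in [6, 7, 15]. The idea behind Lemma 4.5, that the gain from leaving a face can rule out a return, is taken from Friedlander and Martínez [7]. Fujishige, Kitahara, and Végh [8] bound the iterations of a two-phase method for box constrained least squares in terms of the matrix alone. Their method solves the face problems exactly, and the bound is polynomial in a condition measure. Identification bounds for first-order methods [4, 16] involve a margin at the solution, which can be arbitrarily small for fixed $A$. Newton methods for degenerate projection problems are studied in [5].

Complexity bounds that depend only on the matrix go back to Tardos [18] and Vavasis and Ye [19], and we borrow the principle that only a few scales in the data matter. See [3, 9] for quadratic programming and [2] for first-order methods. We count restarts of a black-box AP in exact arithmetic, and we do not claim to improve the running times in those papers.

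Section 2 recalls the two component algorithms, and section 3 presents the new rules. Section 4 proves the restart bounds and estimates the work in the SpaRSA phases. Section 5 contains the lower bounds.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $v^\pm=\max\{\pm v,0\}$ componentwise. We have $\partial L(\lambda)=b(\lambda)-Ax(\lambda)$, where $b_i(\lambda)$ is $\{l_i\}$, $[l_i,u_i]$, or $\{u_i\}$ according as $\lambda_i$ is positive, zero, or negative. Singletons are identified with their elements. The element of $\partial L(\lambda)$ of least norm is $g(\lambda)$, and

$$\mathcal Z(\lambda)=\{i:\lambda_i=0,\ l_i<u_i\},\qquad \mathcal B(\lambda)=\{j:x_j(\lambda)=0\}.$$

Let $\Delta$ be the ratio of the largest to the smallest absolute value of a nonzero minor of $A$, counting the empty minor as 1. For integer $A$, this is the largest absolute subdeterminant. We write $s\lesssim t$ if $s\le((m+n)\Delta)^c\,t$ for an absolute constant $c$. In particular, the Frobenius norm satisfies $\|A\|_F\lesssim1$.

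## 2. SpaRSA and the preferred algorithm

For $\alpha>0$, the proximal gradient point $\lambda_+=T_\alpha(\lambda)$ is the unique solution of

$$\alpha(\lambda_+-\lambda)\in b(\lambda_+)-Ax(\lambda).\tag{2.1}$$

Its $i$th component is $g_i(\lambda)/\alpha$ for $i\in\mathcal Z=\mathcal Z(\lambda)$. Since $Ax(\cdot)$ has Lipschitz constant $\|A\|^2$, the standard ascent inequality gives

$$L(\lambda_+)-L(\lambda)\ge\frac\alpha2\|\lambda_+-\lambda\|^2\ge\frac{\|g_{\mathcal Z}(\lambda)\|^2}{2\alpha}\qquad\text{when }\alpha\ge\|A\|^2.\tag{2.2}$$

An iteration of SpaRSA chooses $\alpha\in[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ and multiplies it by $\rho>1$ until

$$L(\lambda_+)\ge L^R+\frac{\sigma\alpha}2\|\lambda_+-\lambda\|^2.$$

Here $\sigma\in(0,1)$, and $L^R$ is the smallest value of $L$ among the last $M$ iterates. The values $L^R$ are nondecreasing, so no iterate is worse than the first.

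Fix a starting guess $\lambda_0$. By a result of Li [14], in the form given in [12, Thm. 3.1], there is $\mu>0$ such that

$$\mu\operatorname{dist}(\lambda,\Lambda^*)^2\le L^*-L(\lambda)\le\|g(\lambda)\|^2/\mu\qquad\text{when }L(\lambda)\ge L(\lambda_0).\tag{2.3}$$

The second inequality follows from the first by concavity. Put

$$\bar\alpha=\max\{\alpha_{\max},\rho\|A\|^2\},\qquad C=\frac{2(\|A\|^2+\bar\alpha)^2}{\sigma\alpha_{\min}},\qquad\kappa=1+\frac C\mu.$$

We use the linear convergence result [12, Thm. 3.4] in the following form.

**Proposition 2.1.** *Let $0<\epsilon\le r$. If SpaRSA starts at $\lambda$ with $L(\lambda)\ge L(\lambda_0)$ and $L^*-L(\lambda)\le r^2/\mu$, then it reaches a point with $\|g\|\le\epsilon$ within $1+M\lceil\kappa\log(\kappa r^2/\epsilon^2)\rceil$ iterations.*

*Proof.* By (2.2), each accepted $\alpha$ is at most $\bar\alpha$. By (2.1) and the line search,

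$$\|g(\lambda_+)\|^2\le(\|A\|^2+\bar\alpha)^2\|\lambda_+-\lambda\|^2\le C\,(L(\lambda_+)-L^R).$$

Together with (2.3), this gives $L^*-L(\lambda_+)\le(1-1/\kappa)(L^*-L^R)$. After $tM$ iterations, $L^*-L^R\le e^{-t/\kappa}r^2/\mu$. The next iterate therefore has $\|g\|^2\le\kappa e^{-t/\kappa}r^2$. ∎

AP may enforce the bound $x_j\ge0$ only for $j$ in a set $\mathcal B$. Let $x(\lambda,\mathcal B)$ be $y+A^{\mathsf T}\lambda$ with the components in $\mathcal B$ replaced by their positive parts. The relaxed dual $L(\lambda,\mathcal B)$ is (1.2) with $x(\lambda,\mathcal B)$ in place of $x(\lambda)$. Since $x(\lambda)=x(\lambda,\mathcal B)^+$,

$$L(\lambda)=L(\lambda,\mathcal B)+\tfrac12\|x(\lambda)-x(\lambda,\mathcal B)\|^2.\tag{2.4}$$

The *free gradient* $\phi(\lambda,\mathcal B)$ has components $b_i(\lambda)-(Ax(\lambda,\mathcal B))_i$ for $i\notin\mathcal Z(\lambda)$.

Started at a point $\nu$, an AP generates pairs $(\lambda,\mathcal B)$, beginning with $(\nu,\mathcal B(\nu))$. We call it *admissible* if it meets the requirements of [12, sect. 4]:

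- (AP1) Either $\mathcal B=\mathcal B(\lambda)$ throughout the run (first type), or each set $\mathcal B$ is contained in its predecessor (second type).
- (AP2) If $l_i<u_i$, then $\lambda_i$ never changes to the opposite sign, and it stays zero once it is zero.
- (AP3) The values $L(\lambda,\mathcal B)$ are nondecreasing.
- (AP4) If the run is never interrupted, then $\phi(\lambda,\mathcal B)\to0$.

## 3. The modified strategy

The parameters of Algorithm 3.1 are a cap $P\in\{1,2,\dots,\infty\}$ and a nonincreasing sequence $\gamma_k\in(0,\frac12]$. The default is $\gamma_k=2^{-k}$.

> **Algorithm 3.1 (modified DASS).** Set $\epsilon_1=\|g(\lambda_0)\|$. Stop if any iterate has $g=0$. For $k=1,2,\dots$:
>
> **Step 1.** Take the step from $\lambda_{k-1}$ to $T_\alpha(\lambda_{k-1})$ with $\alpha=\|A\|_F^2$, and start SpaRSA afresh from there. End the phase as soon as a step produces $\|g\|\le\epsilon_k$, or when $P$ steps have been taken in all. Call the last point $\nu_k$.
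>
> **Step 2.** Run AP from $\nu_k$ until an iteration produces a pair with
> $$\|\phi(\lambda,\mathcal B)\|<\gamma_k\min\{\epsilon_k,\|g(\lambda)\|\}.\tag{3.1}$$
> Call this pair $(\lambda_k,\mathcal B_k)$.
>
> **Step 3.** With $d_k=\|\nu_k-\lambda_{k-1}\|+\|\lambda_k-\nu_k\|$, set
> $$\epsilon_{k+1}=\gamma_k\min\{\epsilon_k,\ \|g(\lambda_k)\|,\ \epsilon_k^2/d_k\}.\tag{3.2}$$

The last term of (3.2) is omitted if $d_k=0$. A *restart* is an execution of Step 3, and all the steps of Step 1 are counted as SpaRSA steps.

The term $\epsilon_k^2/d_k$ deals with long, nearly flat valleys of $L$. By moving far along such a valley, AP can increase $L$ while undoing the progress made in other directions. The length of the move gives an estimate of the slope, and (3.2) lowers the tolerance to that level at once.

The strict inequality in (3.1) keeps every $\epsilon_k$ positive. By (2.2), (2.4), and (AP3),

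$$L(\lambda_{k-1})\le L(T_\alpha(\lambda_{k-1}))\le L(\nu_k)\le L(\lambda_k,\mathcal B_k)\le L(\lambda_k).\tag{3.3}$$

Hence (2.3) applies to all the iterates, and each SpaRSA phase is finite by Proposition 2.1.

**Proposition 3.1.** *Suppose Algorithm 3.1 never stops and makes $N<\infty$ restarts. Then it ends in one infinite run of AP. In that run, $\|g(\lambda)\|\le\|\phi(\lambda,\mathcal B)\|/\gamma_{N+1}$ eventually, $g(\lambda)\to0$, and $L(\lambda)\to L^*$.*

*Proof.* Step 1 is finite, so Step 2 is infinite in cycle $N+1$. There (3.1) always fails, while $\phi\to0$ by (AP4). Once $\|\phi\|<\gamma_{N+1}\epsilon_{N+1}$, we must have $\gamma_{N+1}\|g\|\le\|\phi\|$. Now apply (2.3). ∎

## 4. Bounds for the number of restarts

Section 4.1 provides error bounds whose constants depend only on $A$. Section 4.2 identifies a few critical scales in the data. In section 4.3, restarts are charged to these scales.

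### 4.1. Multipliers and error bounds

Write $\Omega=\{x:Gx\ge h\}$, where

$$G=\begin{pmatrix}A\\-A\\I\end{pmatrix},\qquad h=\begin{pmatrix}l\\-u\\0\end{pmatrix},\qquad s^*=Gx^*-h\ge0.$$

Up to sign, every nonzero minor of $G$ is a minor of $A$. For a set $E$ of rows, $G_E$ is the corresponding submatrix.

To a pair $(\lambda,\mathcal B)$ we associate

$$x=x(\lambda,\mathcal B),\qquad\pi=(\lambda^+,\ \lambda^-,\ x-y-A^{\mathsf T}\lambda)\ge0.$$

A point $\lambda$ by itself stands for the pair $(\lambda,\mathcal B(\lambda))$. We have $x=y+G^{\mathsf T}\pi$ and $L(\lambda,\mathcal B)=D(\pi)$, where

$$D(\pi)=h^{\mathsf T}\pi-\tfrac12\|y+G^{\mathsf T}\pi\|^2+\tfrac12\|y\|^2=\tfrac12\|x-y\|^2+\pi^{\mathsf T}(h-Gx).$$

The function $D$ is concave, with gradient $h-Gx$. Expanding $L^*=\frac12\|x^*-y\|^2$ around $x$ yields

$$L^*-D(\pi)=\tfrac12\|x-x^*\|^2+\pi^{\mathsf T}s^*.\tag{4.1}$$

On $E=\operatorname{supp}\pi$, the entries of $h-Gx$ are zero or, up to sign, distinct entries of $\phi$. Hence

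$$\|(h-Gx)_E\|\le\|\phi(\lambda,\mathcal B)\|.\tag{4.2}$$

For two pairs, the definition of $\pi$ gives

$$\|\pi-\pi'\|\lesssim\|\lambda-\lambda'\|+\|x-x'\|.\tag{4.3}$$

Finally, with $\mathcal Z=\mathcal Z(\lambda)$,

$$\|g(\lambda)\|\le\|\phi\|+\|g_{\mathcal Z}(\lambda)\|+\|A\|\,\|x(\lambda)-x\|\lesssim\|\phi\|+\|x-x^*\|.\tag{4.4}$$

For the first inequality, note that $g_i=\phi_i-(A(x(\lambda)-x))_i$ when $i\notin\mathcal Z$. For the second, if $i\in\mathcal Z$, then $|g_i|$ is the distance from $(Ax(\lambda))_i$ to $[l_i,u_i]$, which is at most $|(A(x(\lambda)-x^*))_i|$. Both $\|x(\lambda)-x^*\|$ and $\|x(\lambda)-x\|$ are at most $\|x-x^*\|$, because $x(\lambda)=x^+$ and $x^*\ge0$.

**Lemma 4.1.** *For each row set $E$ there is a finite set $\mathcal C_E\subset\ker G_E$, depending only on $A$ and $E$, whose members satisfy $\|c\|_\infty\le\Delta$ and are integer vectors when $A$ is an integer matrix, such that*

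$$\|v\|\lesssim\|G_Ev\|+\max_{c\in\mathcal C_E}|c^{\mathsf T}v|\qquad\text{for all }v\in\mathbb R^n.\tag{4.5}$$

*An empty maximum is zero. If $v$ lies in the range of $G_E^{\mathsf T}$, then $\|v\|\lesssim\|G_Ev\|$, and $v=G_E^{\mathsf T}\eta$ for some $\eta$ with $\|\eta\|\lesssim\|v\|$.*

*Proof.* Choose a nonsingular submatrix $G_{RJ}$ of $G_E$ of maximal order, possibly zero. Let $t=|\det G_{RJ}|$ if $A$ is an integer matrix, and $t=1$ otherwise. For $j\notin J$, define $c^j$ by

$$c^j_j=t,\qquad c^j_J=-t\,G_{RJ}^{-1}G_{Rj},$$

with all other entries zero. These vectors form $\mathcal C_E$. They lie in $\ker G_R=\ker G_E$, and Cramer's rule gives the claims about their entries.

Given $v$, put $\eta=G_{RJ}^{-\mathsf T}v_J$ and $z=v-G_R^{\mathsf T}\eta$. Cramer's rule gives $\|\eta\|\lesssim\|v\|$. Also $z_J=0$, and $z_j=(c^j)^{\mathsf T}v/t$ for $j\notin J$. Since $t\ge1$, the identity $\|v\|^2=\eta^{\mathsf T}G_Rv+z^{\mathsf T}v$ proves (4.5). If $v$ is in the range of $G_E^{\mathsf T}$, then every $(c^j)^{\mathsf T}v$ vanishes, and $z=0$. ∎

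The next lemma is a form of the known Lipschitz dependence of a projection on the right-hand side [21]. We prove it in order to control the constant.

**Lemma 4.2.** *For every $\lambda\in\mathbb R^m$, $\|x(\lambda)-x^*\|\lesssim\|g(\lambda)\|$.*

*Proof.* Let $x,\pi$ be associated with $\lambda$, and let $\pi^*$ be associated with a point of $\Lambda^*$. By (4.1), $(\pi^*)^{\mathsf T}s^*=0$. Put $v=x-x^*=G^{\mathsf T}(\pi-\pi^*)$ and $\epsilon=\|g(\lambda)\|$.

By Carathéodory's theorem for cones, $v=G^{\mathsf T}\eta$, where $\eta$ is supported on linearly independent rows and each nonzero $\eta_e$ has the sign of $\pi_e-\pi_e^*$. The coefficients on independent rows are unique, so $\|\eta\|\lesssim\|v\|$ by Lemma 4.1.

We have $(Gv)_e=(Gx-h)_e-s_e^*$. If $\eta_e>0$, then $\pi_e>0$, and (4.2) gives $(Gv)_e\le\epsilon$. If $\eta_e<0$, then $\pi_e^*>0$, so $s_e^*=0$. In that case $(Gv)_e\ge-\epsilon$, since $x\ge0$ and $l\le Ax+g(\lambda)\le u$. Therefore

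$$\|v\|^2=\eta^{\mathsf T}Gv\le\epsilon\|\eta\|_1\lesssim\epsilon\|v\|.\qquad∎$$

### 4.2. Critical values

Let $\mathcal C$ be the union of the sets $\mathcal C_E$. The *critical values* of (1.1) are the positive numbers among

$$s_e^*\quad(1\le e\le2m+n)\qquad\text{and}\qquad|c^{\mathsf T}(x^*-y)|\quad(c\in\mathcal C).$$

They appear only in the analysis. The set $\mathcal C$ can be exponentially large, but the critical values occupy few scales. The integer case below is a variant of a lemma of Goemans reported by Radzik [17].

**Lemma 4.3.** *There is $\beta\ge2$, depending only on $A$, such that the critical values are covered by at most $2m+3n$ intervals of the form $[a/\beta,a]$. If $A$ is an integer matrix, then $\beta=4n\Delta$ suffices.*

*Proof.* Use one interval for each positive slack. Let $a_1$ be the largest critical value of the second kind. Given $a_i$, let $a_{i+1}$ be the largest such value not exceeding $a_i/\beta$, and continue as long as possible. The resulting intervals $[a_i/\beta,a_i]$, $1\le i\le p$, cover the values of the second kind, so it suffices to prove $p\le2n$. Write $a_i=c_i^{\mathsf T}(x^*-y)$ with $c_i\in\mathcal C\cup(-\mathcal C)$.

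For general $A$, consider all representations of a member of $\mathcal C$ as a combination of linearly independent members of $\mathcal C$. There are finitely many. Choose $\beta\ge2$ larger than the $1$-norm of every coefficient vector. If $c_{i+1},\dots,c_p$ were independent and $c_i$ lay in their span, we would have $a_i<\beta a_{i+1}$, which is false. By downward induction, $c_1,\dots,c_p$ are independent, and $p\le n$.

For integer $A$, take $\beta=4n\Delta$ and suppose $p\ge2n$. Consider the $\beta^{2n}$ vectors

$$\sum_{i=1}^{2n}t_ic_i,\qquad t_i\in\{0,1,\dots,\beta-1\}.$$

Their inner products with $x^*-y$ are distinct, because $(\beta-1)\sum_{j>i}a_j<a_i$. On the other hand, each coordinate is an integer of magnitude at most $2n(\beta-1)\Delta$. It therefore takes at most $\beta(\beta-1)+1<\beta^2$ values. This leaves fewer than $\beta^{2n}$ possible vectors, a contradiction. ∎

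### 4.3. Behavior of the modified strategy

We first show that a range of tolerances free of critical values is crossed in one cycle.

**Lemma 4.4.** *There is a constant $K$ with $1\le K\lesssim1$ and the following property. Suppose cycle $k$ ends in a restart, $\|g(\nu_k)\|\le\epsilon_k$, and $\gamma_k\le1/K$. If $0\le\delta\le\epsilon_k$ and $(\delta,K\epsilon_k]$ contains no critical value, then $\epsilon_{k+1}\le\gamma_kK\delta$.*

*Proof.* None of the implied constants below depends on $K$. We take $K$ to be a power of $(m+n)\Delta$ that is at least twice each of them. Write $\epsilon=\epsilon_k$. A critical value shown below to be $\lesssim\epsilon$ is then at most $K\epsilon$, and hence at most $\delta$.

If $\delta d_k\ge\epsilon^2$, then (3.2) gives $\epsilon_{k+1}\le\gamma_k\delta$. So assume $\delta d_k<\epsilon^2$. Let $x,\pi$ be associated with $\nu_k$, and let $x',\pi',\phi'$ be associated with $(\lambda_k,\mathcal B_k)$.

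By Lemma 4.2, $\|x-x^*\|\lesssim\epsilon$. For $e\in\operatorname{supp}\pi$, (4.2) yields

$$s_e^*=(G(x^*-x))_e+(Gx-h)_e\lesssim\epsilon,$$

so $s_e^*\le\delta$. For the other indices, $(\pi_e-\pi_e')s_e^*\le0$. Since $D(\pi')\ge D(\pi)$ by (3.3), it follows from (4.1) that

$$\tfrac12\|x'-x^*\|^2\le\tfrac12\|x-x^*\|^2+\delta\|\pi-\pi'\|_1.$$

By (4.3), $\|\pi-\pi'\|_1\lesssim d_k+\epsilon+\|x'-x^*\|$. Using $\delta d_k<\epsilon^2$ and $\delta\le\epsilon$, we obtain $\|x'-x^*\|^2\lesssim\epsilon^2+\epsilon\|x'-x^*\|$. Thus

$$\|x'-x^*\|\lesssim\epsilon.\tag{4.6}$$

Let $E=\operatorname{supp}\pi'$. By (3.1), $\|\phi'\|\le\epsilon$. Hence (4.2) and (4.6) give $s_e^*\lesssim\epsilon$, and so $s_e^*\le\delta$, for $e\in E$. Consequently,

$$\|G_E(x'-x^*)\|=\|(Gx'-h)_E-s_E^*\|\lesssim\|\phi'\|+\delta.$$

For $c\in\mathcal C_E$ we have $c^{\mathsf T}(x'-y)=0$, because $x'-y=G_E^{\mathsf T}\pi_E'$. Thus $|c^{\mathsf T}(x'-x^*)|=|c^{\mathsf T}(x^*-y)|$ is zero or a critical value. By (4.6) it is $\lesssim\epsilon$, so it is at most $\delta$.

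Inequality (4.5) now improves (4.6) to $\|x'-x^*\|\lesssim\|\phi'\|+\delta$. By (4.4) and (3.1),

$$\|g(\lambda_k)\|\le\tfrac K2\left(\gamma_k\|g(\lambda_k)\|+\delta\right).$$

Since $\gamma_k\le1/K$, we conclude that $\|g(\lambda_k)\|\le K\delta$. The claim follows from (3.2). ∎

The next lemma does not require the SpaRSA phases to reach their tolerance. Let $x_k,\pi_k$ be associated with $(\lambda_k,\mathcal B_k)$.

**Lemma 4.5.** *There is a constant $K'$ with $1\le K'\lesssim1$ such that, among the restarts with $\gamma_k\le1/K'$, no set occurs more than twice as the support of $\pi_k$.*

*Proof.* Suppose that restarts $p<q<t$ have the same support $E$. Put $\gamma=\gamma_p$ and $\tau=\|g(\lambda_p)\|>0$. By (3.3), (2.2), and (2.4),

$$D(\pi_q)-D(\pi_p)\ge\frac{\|g_{\mathcal Z}(\lambda_p)\|^2}{2\|A\|_F^2}+\frac12\|x(\lambda_p)-x_p\|^2,\qquad\mathcal Z=\mathcal Z(\lambda_p).$$

The free gradient at restart $p$ has norm at most $\tau/2$. Hence the first inequality in (4.4) implies

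$$\tau^2\lesssim D(\pi_q)-D(\pi_p).\tag{4.7}$$

By (3.2), $\epsilon_k\le2^{p-k}\tau$ for $k>p$, and $\epsilon_{k+1}d_k\le\epsilon_k^2$. Therefore

$$\epsilon_t\|\lambda_q-\lambda_p\|\le\sum_{k=p+1}^q\epsilon_{k+1}d_k\le\tau^2.\tag{4.8}$$

Let $w_k=(h-Gx_k)_E$. By (4.2) and (3.1), $\|w_p\|,\|w_q\|\le\gamma\tau$ and $\|w_t\|\le\gamma\epsilon_t\le\gamma\tau$. The vectors $x_q-x_p$ and $x_t-x_p$ lie in the range of $G_E^{\mathsf T}$, so both have norm $\lesssim\gamma\tau$ by Lemma 4.1. Concavity of $D$ and the identity $w_p=w_t+G_E(x_t-x_p)$ give

$$\begin{aligned}
D(\pi_q)-D(\pi_p)&\le w_p^{\mathsf T}(\pi_q-\pi_p)_E\\
&=w_t^{\mathsf T}(\pi_q-\pi_p)_E+(x_t-x_p)^{\mathsf T}(x_q-x_p)\\
&\lesssim\gamma\epsilon_t(\|\lambda_q-\lambda_p\|+\gamma\tau)+\gamma^2\tau^2\ \lesssim\ \gamma\tau^2.
\end{aligned}$$

The last line uses (4.3) and (4.8). Comparison with (4.7) yields $1\lesssim\gamma$. This is impossible when $\gamma\le1/K'$ and $K'$ is a sufficiently large fixed power of $(m+n)\Delta$. ∎

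We can now prove the main result.

**Theorem 4.6.** *There is $\gamma_*>0$, depending only on $A$, with the following property. Suppose $\gamma_k\le\gamma_*$ for all $k>k_0$. For all $y,l,u$ with $\Omega\ne\emptyset$, every $\lambda_0$, all SpaRSA parameters, and every admissible AP, the number $N$ of restarts in Algorithm 3.1 satisfies:*

*(a) If $P=\infty$, then $N\le k_0+4m+6n$.*

*(b) For every $P$, $N\le k_0+2\cdot3^m2^n$. If $P<\infty$, at most $P(N+1)$ SpaRSA steps are taken.*

*The algorithm either stops at a point of $\Lambda^*$ or ends in a single uninterrupted run of AP, along which $x(\lambda)\to x^*$.*

*If $A$ is an integer matrix, one can take $\gamma_*=((m+n)\Delta)^{-c}$ for an absolute constant $c$. The default $\gamma_k=2^{-k}$ then gives $k_0=O(\log((m+n)\Delta))$.*

*Proof.* Take any positive $\gamma_*\le\min\{1/(2K\beta),1/K'\}$. For integer $A$, Lemma 4.3 gives $\beta\lesssim1$, so $\gamma_*$ can have the stated form.

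The vectors $\lambda^+$ and $\lambda^-$ have disjoint supports, so $\pi$ has at most $3^m2^n$ possible supports. Part (b) follows from Lemma 4.5. The convergence statement then follows from Proposition 3.1 and Lemma 4.2.

For (a), note that $\|g(\nu_k)\|\le\epsilon_k$ in every cycle. We divide the restarts $k>k_0$ into two classes and assign a critical value $v_k$ to each restart.

In the first class, $(\epsilon_k,K\epsilon_k]$ contains a critical value, which we call $v_k$. If $k<k'$ are both in this class, then

$$v_{k'}\le K\epsilon_{k'}\le K\gamma_k\epsilon_k<v_k/\beta.$$

The second class consists of the remaining restarts. Let $v_k$ be the largest critical value not exceeding $\epsilon_k$, or zero if there is none. Lemma 4.4 with $\delta=v_k$ gives

$$0<\epsilon_{k+1}\le\gamma_kKv_k\le v_k/(2\beta).$$

Hence $v_k$ is positive, and so it is a critical value. If $k<k'$ are both in this class, then $v_{k'}\le\epsilon_{k'}\le\epsilon_{k+1}<v_k/\beta$.

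Within either class, no two assigned values can belong to the same interval of Lemma 4.3. Each class therefore has at most $2m+3n$ members. ∎

With the default $\gamma_k$, the algorithm does not need to know $\gamma_*$, $\Delta$, or $\mu$. A constant value $\gamma_k=\gamma_*$ gives $k_0=0$.

**Corollary 4.7.** *Under the hypotheses of Theorem 4.6, suppose that every uninterrupted run of AP reaches $\phi=0$ in finitely many iterations. Then Algorithm 3.1 finds $x^*$ exactly, using at most $N+1$ runs of AP.*

*Proof.* When $\phi=0$, either $g=0$ or (3.1) holds. Hence no run of AP is infinite. ∎

The DASA based AP has this property [12, sect. 7]. In [12], finite termination is obtained after replacing the switching test by the exact condition $\phi=0$. Corollary 4.7 allows the inexact test (3.1).

Part (a) of the theorem leaves the SpaRSA phases uncapped. Their length depends on the data through $\mu$. If the iterates do not drift far along $\Lambda^*$, it has a bound that does not otherwise involve the initial error or any margin of nondegeneracy.

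**Proposition 4.8.** *In Theorem 4.6(a), suppose that $d_k\le\omega\sqrt{(L^*-L(\lambda_{k-1}))/\mu}$ for $1\le k\le N$. Then the total number of SpaRSA steps is*

$$O\!\left(M\kappa\,(N+1)^2\log\frac{\kappa(1+\omega/\mu)}{\gamma_{N+1}}\right),$$

*with an absolute implied constant. If $\Lambda^*$ is a single point, the hypothesis holds with $\omega=4$ for every admissible AP.*

*Proof.* Put $r_0=\epsilon_1$, $r_k=\min\{\epsilon_k,\|g(\lambda_k)\|\}$ for $k\ge1$, and $q_k=r_k/\epsilon_{k+1}\ge1$. By (2.3) and (3.3), $L^*-L(\lambda_k)\le r_k^2/\mu$. Hence $d_k\le\omega r_{k-1}/\mu$, and (3.2) gives

$$q_k\le\gamma_k^{-1}\max\{1,d_k/\epsilon_k\}\le\gamma_k^{-1}(1+\omega/\mu)\,q_{k-1}.$$

Since $q_0=1$, we have $q_k\le((1+\omega/\mu)/\gamma_{N+1})^k$. By Proposition 2.1, phase $k+1$ takes at most $2+M\lceil\kappa\log(\kappa q_k^2)\rceil$ steps. Summing over $0\le k\le N$ proves the bound.

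If the dual solution is unique, (2.3) and (3.3) place $\lambda_{k-1}$, $\nu_k$, and $\lambda_k$ within distance $\sqrt{(L^*-L(\lambda_{k-1}))/\mu}$ of it. This gives $\omega=4$. ∎

## 5. Lower bounds

We recall the rules of the original DASS [12, Algorithm 4.1], which has parameters $\gamma,\xi\in(0,1)$. AP is interrupted when

$$\|\phi(\lambda,\mathcal B)\|_\infty<\gamma\|g(\lambda)\|_\infty.\tag{5.1}$$

If (5.1) also holds with $\mathcal B=\mathcal B(\lambda)$, SpaRSA runs until that inequality fails, and $\gamma$ may be multiplied by $\xi$ each time the inequality is found to hold. Otherwise, one SpaRSA step is taken and $\gamma$ is unchanged. We count either event as a restart.

In each example, SpaRSA uses a fixed $\alpha\ge\|A\|^2$, and we prescribe the first iteration of each AP run. If not interrupted, the run would next move to a maximizer of $L(\cdot,\mathcal B)$ subject to the sign restrictions of (AP2), and stay there. Such a maximizer exists because this function is piecewise quadratic and bounded above. These APs are adversarial, but admissible.

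**Example 5.1 (infinitely many restarts).** Take an integer $p>2/\gamma$, and let

$$A=\begin{pmatrix}p&p\\1&-1\end{pmatrix},\qquad y=l=u=0,\qquad\alpha>2p^2.$$

Here $L^*=0$ and $\mathcal Z(\lambda)=\emptyset$ for all $\lambda$. At $\lambda=(0,t)$ with $t>0$,

$$\phi(\lambda,\emptyset)=(0,-2t),\qquad g(\lambda)=(-pt,-t).$$

Thus (5.1) holds for $\mathcal B=\emptyset$ and fails for $\mathcal B=\mathcal B(\lambda)$. DASS takes one SpaRSA step and keeps $\gamma$. After that step, $x_1=t(1-(p^2+1)/\alpha)>0$, so $L<0$. An AP of the second type may now move to $(0,t')$ with $\mathcal B=\emptyset$ and $t'>0$ small, since the relaxed value there is $-t'^2$. The cycle repeats forever. Hence the restriction to the first type in the last assertion of [12, Thm. 6.6] is necessary for the original rules.

**Example 5.2 (no bound in terms of $A$).** Let $A=I_2$, $\alpha=1$, $y=(-Y,0)$, $l=(\delta,1)$, and $u=(\delta,2)$, where $0<\delta<1$. For $\lambda_1\le Y$ and $\lambda_2\ge0$,

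$$L(\lambda)=\text{constant}+\delta\lambda_1+\lambda_2-\tfrac12\lambda_2^2.$$

At $(t,0)$ with $t\le Y$, the test (5.1) reads $\delta<\gamma$. One SpaRSA step leads to $(t+\delta,1)$, where $\mathcal Z$ is empty and DASS returns to AP. If $Y$ is large, an AP of the first type may move to $(t+\delta+1/\delta,0)$, which increases $L$ by $\frac12$. Each cycle reduces $\gamma$ at most once. Given $N$, choose $\delta<\gamma\xi^{N+1}$ and then $Y$ large. Starting from the origin, DASS makes at least $N$ restarts.

**Example 5.3 (exponentially many restarts).** The Klee–Minty problem [13], in the form of [1, Chap. 4] with slack variables, is

$$\max\{l^{\mathsf T}\lambda:A^{\mathsf T}\lambda=a,\ \lambda\ge0\}.$$

Here $m=2n$, $A$ is an integer matrix, and $\log\Delta=O(n^2)$. The problem has a path of strictly improving simplex pivots through $2^n$ nondegenerate vertices $\bar\lambda^j$, ending at the optimum. Let $R_j$ be the basis of $\bar\lambda^j$, and let $\bar x^j$ solve $(A\bar x^j)_{R_j}=l_{R_j}$.

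Adding a large multiple of $A\mathbf 1$ to $l$ changes the objective by a constant on the feasible set and makes every $\bar x^j$ positive. Choose $u$ larger than $l$ and every $A\bar x^j$. The last $\bar x^j$ then lies in $\Omega$.

Put $y=-Ya$, and let $\lambda^j$ be the vector supported on $R_j$ with $y+A^{\mathsf T}\lambda^j=\bar x^j$. As $Y\to\infty$,

$$\lambda^j=Y\bar\lambda^j+O(1),\qquad L(\lambda^j)=\tfrac12\|y\|^2+Yl^{\mathsf T}\bar\lambda^j+O(1).$$

For large $Y$, the free gradient vanishes at $\lambda^j$, and $g(\lambda^j)=(l-A\bar x^j)^+$ is nonzero for $j<2^n$. A SpaRSA step from $\lambda^j$ adds $g(\lambda^j)/\alpha$. It makes the entering variable of the next pivot positive and increases $L$ by only $O(1)$. Hence $\lambda^{j+1}$ is an admissible next iterate for an AP of the first type.

If $\alpha$ is sufficiently large, independently of $Y$, the step changes $g$ only slightly and frees its nonzero components. Then (5.1) fails, and DASS returns to AP after one step. Starting at $\lambda^1$, it makes at least $2^n-2$ restarts. Algorithm 3.1 with $P=1$ visits the same points $\lambda^j$, so the exponential term in Theorem 4.6(b) cannot be replaced by a polynomial. With $P=\infty$ and the default $\gamma_k$, Theorem 4.6(a) gives $O(n^2)$ restarts on these problems for every admissible AP.

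**Example 5.4 (linear growth is attained).** Let $m=n\ge2$, $A=I$, $y=0$, $u=2\cdot\mathbf 1$, and $0<l_i\le1$. Run Algorithm 3.1 from $\lambda_0=0$ with $P=\infty$, using $\alpha=m$ in SpaRSA. For $0\le\lambda\le l$,

$$g(\lambda)=l-\lambda,\qquad L^*-L(\lambda)=\tfrac12\|l-\lambda\|^2.$$

Each SpaRSA step multiplies $l-\lambda$ by $1-1/m\ge\frac12$. Hence $\nu_k>0$ and $\|l-\nu_k\|\ge\epsilon_k/2$. For $k<m$, AP may move to $\lambda_k=(l_1,\dots,l_k,0,\dots,0)$ provided

$$\|(l_{k+1},\dots,l_m)\|\le\epsilon_k/2.\tag{5.2}$$

This move forces a restart, since $\phi=0$ and $g\neq0$ there. We have $\epsilon_1\ge l_1$, $\|g(\lambda_k)\|\ge l_{k+1}$, and $d_k\le2\sqrt m$. By (3.2), $\epsilon_k$ has a positive lower bound that does not involve $l_{k+1},\dots,l_m$. Choosing $l_2,\dots,l_m$ successively small enough ensures (5.2) and produces $m-1$ restarts, whatever the sequence $\gamma_k$. Thus the linear term in Theorem 4.6(a) has the right order when $m=n$.

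## 6. Conclusions

With a tolerance that responds to the distance traveled, the asymptotic property of DASS becomes a bound that holds from the first iteration, for both types of preferred algorithm and without nondegeneracy. The number of restarts is at most $4m+6n+k_0$ when the SpaRSA phases run to their tolerance, where $k_0$ depends only on the matrix for the default parameters. Capping the phases makes the total number of SpaRSA steps independent of the point, the bounds, and the starting guess, at the price of an exponential dependence on the dimensions. The original rules have neither property. The new rules have not been tested numerically.
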